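# Private Estimation of Hypergraph Cuts: Near-Linear Sample Size Requires Nearly Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the running time needed to estimate a large, succinctly described family of linear queries under differential privacy. Each of $n$ individuals holds a $k$-element subset of $[N]$, so the data set is a $k$-uniform hypergraph. We wish to publish a summary from which the fraction of hyperedges crossing any given cut can be estimated within a small constant. For graphs, $\tilde O(N)$ individuals and polynomial time suffice. For every fixed $k$, $\tilde O(N)$ individuals still suffice if exponential time is allowed.

Assuming the conjectured hardness of sparse learning parity with noise (LPN), we determine the tradeoff between time and sample size up to a constant factor in the exponent. For every $k\ge 6$ and $\tau\in(0,1)$, the sample size that is necessary and sufficient in time $\exp(O(N^{1-\tau}))$ is $N^{1+\Theta(\tau k)}$. Thus, near-linear sample size requires time $\exp(N^{1-o(1)})$, although the data domain has polynomial size. The lower bound holds for summaries of any format. The same tradeoff holds for every symmetric predicate of degree at least six, with the degree in place of $k$. It follows that releasing all marginals of $N$ binary attributes with vanishing error, from polynomially many records, also requires time $\exp(N^{1-o(1)})$.

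Our main tool is a reduction from sparse LPN that preserves the number of samples up to a polylogarithmic factor and achieves constant distinguishing advantage.

## 1 Introduction

Differential privacy [DMNS06] allows accurate answers to far more queries than there are individuals in the data. In the centralized model, the sample size needed to answer $d$ linear queries over a domain of size $J$ is polynomial in $\log d$ and $\log J$ [BLR08, HR10]. In the local model, Bassily [Bas19] obtained $L_2$ error that is independent of $d$ in the high-dimensional regime. All these algorithms process the full $d\times J$ queries matrix. Many families of interest have exponentially many queries, each with a short description. Efficiency for succinctly described matrices is left to future work in [Bas19], and it has long been a basic question in the centralized model as well [Vad17].

In this paper, we study this question for *hypergraph queries*. The domain $\mathcal J$ consists of the $k$-element subsets of $[N]$, where $k$ is a constant. A predicate $P:\{0,\dots,k\}\to[0,1]$ defines one linear query for each $S\subseteq[N]$. Its value on a data set $D=(v_1,\dots,v_n)\in\mathcal J^n$ is
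$$q_S(D)=\frac1n\sum_{i=1}^n P(|v_i\cap S|).$$
The predicate $P(j)=\mathbf 1(0<j<k)$ gives the *cuts* of the hypergraph. The predicate $P(j)=\mathbf 1(j=0)$ gives *marginals*: the fraction of individuals having none of the attributes in $S$. The *degree* of $P$ is the least degree of a real polynomial that agrees with it on $\{0,\dots,k\}$.

**Synthetic data versus arbitrary summaries:** An algorithm may publish a synthetic hypergraph, or it may publish any data structure together with a procedure for answering queries from it. The second option is known to be computationally more powerful [UV11]. Our lower bounds apply to it. They allow a trusted curator, so they also hold in the local model.

### 1.1 Results and comparison to previous works

Table 1 gives the bounds for cuts.

| Running time | Lower bound (this work) | Upper bound |
|---|---|---|
| $\exp(\tilde O(N))$ | – | $\tilde O(N)$ [BLR08] |
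| $\exp(O(N^{1-\tau}))$ | $N^{1+\tau(\lfloor k/2\rfloor/2-1)-o(1)}$ | $N^{1+\tau(k-1)+o(1)}$ (this work) |
| $\mathrm{poly}(N)$ | $N^{\lfloor k/2\rfloor/2-o(1)}$ | $O(N^{k/2})$ (noisy histogram) |

*Table 1: Sample size for cuts of $k$-uniform hypergraphs, for $k\ge6$, constant $\epsilon$, $\delta=o(1/n)$, and constant expected error $\alpha<2^{1-k}$ on each query. The lower bounds use Assumption 2.3.*

**Hypergraph cuts:** Private cut release for graphs goes back to [GRU12, BBDS12]. Eliáš, Kapralov, Kulkarni and Lee [EKKL20] gave a polynomial-time algorithm that attains constant normalized error with $\tilde O(N)$ edges; see [LM26] for recent work. We show that this does not extend to hypergraphs. Already for $k=6$, polynomial time requires $N^{3/2-o(1)}$ hyperedges, and $N^{1+o(1)}$ hyperedges require time $\exp(N^{1-o(1)})$.

**Other predicates and marginals:** For every predicate of degree $r\ge6$, the sample size in time $\exp(O(N^{1-\tau}))$ is $N^{1+\Theta(\tau r)}$ (Theorem 5.2). For all marginals of $N$ attributes with error $\alpha<1/64$, we get a lower bound of $N^{1+\Omega(\tau\log(1/\alpha))}$. Hence, for polynomial sample size and vanishing error, the $2^{O(N)}$ running time of private multiplicative weights [HR10] is nearly optimal. Gupta, Hardt, Roth and Ullman [GHRU11] proved a superpolynomial barrier for marginals, which applies to algorithms that access the data through statistical queries.

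**Earlier hardness results:** Hardness for natural queries is known when the output must be synthetic data [UV11] or a coreset [GGK+26]; see also the recent preprint [WR27]. For arbitrary summaries, the main approach is traitor tracing [DNR+09], where the queries run a decryption algorithm.

The closest results are the following. Kowalczyk, Malkin, Ullman and Zhandry [KMUZ16] obtained hardness over a polynomial-size domain from indistinguishability obfuscation. Kowalczyk, Malkin, Ullman and Wichs [KMUW18] used only one-way functions, with a superpolynomial domain. Both construct their queries from cryptographic primitives. Ullman [Ull13] used local pseudorandom generators to obtain hardness for constant-depth queries supplied as part of the input. Our query family is fixed and combinatorial, and its domain has polynomial size.

**Techniques:** We build a hypergraph that has many planted cuts. To an observer who knows just one of them, it looks like a hypergraph in which only that cut was planted. The use of security against a bounded number of queries is inspired by [KMUW18]. Our construction with two pads per bit is a linear version of the selection gadget of [SS10].

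We then compare two estimates of the influence of the records, as in fingerprinting arguments [BUV14]. Accuracy forces the total influence to be large. Privacy and Parseval's identity, used as in [GL89], force it to be small. A direct hybrid argument would distinguish with advantage about $1/n$, and amplifying that advantage would cost about $n^3$ LPN samples. Our analysis needs only $n\cdot\mathrm{polylog}(N)$ samples.

## 2 Preliminaries and Definitions

Arithmetic on binary vectors is over $\mathbb F_2$, and $\log$ has base 2. Asymptotic notation refers to $N\to\infty$.

### 2.1 $(\epsilon,\delta)$-Differential Privacy

Two data sets in $\mathcal J^n$ are *neighbors* if they differ in at most one record.

**Definition 2.1.** An algorithm $\mathsf{Rel}$ is $(\epsilon,\delta)$-DP if, for all neighbors $D,D'$ and all events $\mathcal O$,
$$\mathbb P[\mathsf{Rel}(D)\in\mathcal O]\le e^\epsilon\,\mathbb P[\mathsf{Rel}(D')\in\mathcal O]+\delta .$$

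Integrating over level sets shows that every $[0,1]$-valued function $\psi$ then satisfies
$$\mathbb E[\psi(\mathsf{Rel}(D))]\le e^\epsilon\,\mathbb E[\psi(\mathsf{Rel}(D'))]+\delta. \tag{1}$$

### 2.2 Accuracy Definitions

A *release algorithm* is a pair of randomized procedures. The procedure $\mathsf{Rel}$ maps $D$ to a summary $Z$. The procedure $\mathsf{Est}$ maps $(Z,S)$ to an answer, which we may clip to $[0,1]$. Privacy refers to $\mathsf{Rel}$, and a bound on the running time refers to both procedures.

**Definition 2.2.** A release algorithm is *$\alpha$-accurate* for $P$ with sample size $n$ if, for every $D\in\mathcal J^n$ and every $S\subseteq[N]$,
$$\mathbb E\,\big|\mathsf{Est}(\mathsf{Rel}(D),S)-q_S(D)\big|\le\alpha .$$

This is weaker than a bound on the expected $L_\infty$ error over all queries. Our lower bounds therefore cover that criterion as well.

### 2.3 Sparse LPN

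In the problem $\mathsf{LPN}(M,h,\eta,m)$, the rows of $\mathbf A\in\mathbb F_2^{m\times M}$ are independent uniform vectors of Hamming weight $h$. A vector is *planted* if it is distributed as $\mathbf As+e$, where $s\in\mathbb F_2^M$ is uniform and $e\sim\mathsf{Ber}(\eta)^m$. An algorithm receives $\mathbf A$ and a vector that is either planted or uniform. It *solves* the problem if its acceptance probabilities in the two cases differ by at least $1/2$.

**Assumption 2.3.** Fix any $h\ge3$, $\tau\in(0,1)$ and $\theta<1+\tau(h/2-1)$. No randomized, possibly nonuniform, algorithm with running time $\exp(O(M^{1-\tau}))$ solves $\mathsf{LPN}(M,h,1/\log^2M,\lceil M^\theta\rceil)$ for infinitely many $M$.

Assumptions of this kind originate in [Fei02, Ale03]. The stated tradeoff is attained by known algorithms [RRS17] and is supported by sum-of-squares lower bounds [KMOW17]; see [BBTV24] for a discussion. Cryptographic applications often assume hardness at much smaller, inverse polynomial noise rates [ABW10]. Our reduction has polynomial overhead, so the polynomial-time row of Table 1 needs only polynomial-time hardness for $\theta<h/2$.

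### 2.4 Fourier facts

For $\varphi:\mathbb F_2^t\to[-1,1]$, let $\hat\varphi(u)=\mathbb E_c[\varphi(c)(-1)^{\langle c,u\rangle}]$. Parseval's identity gives $\sum_u\hat\varphi(u)^2\le1$. Hence, for uniform $u$,
$$\mathbb E_u|\hat\varphi(u)|\le2^{-t/2}. \tag{2}$$

We also use real functions of a uniform matrix $U\in\mathbb F_2^{n\times t}$, with $\|G\|^2=\mathbb E[G(U)^2]$. Define three kinds of operators on them:

- $\mathsf E_i$ averages over the $i$-th row of $U$.
- $\mathsf D_i=I-\mathsf E_i$.
- $(\mathsf TG)(U)=\mathbb E[G(U+\Xi)]$, where $\Xi$ has independent $\mathsf{Ber}(\eta)$ entries and $0<\eta\le1/4$.

These operators are diagonal in the basis of characters. They are therefore self-adjoint and commute with one another.

**Fact 2.4.** For every $G$, we have $\sum_{i=1}^n\|\mathsf D_i\mathsf TG\|^2\le\|G\|^2/(4e\eta)$.

*Proof.* Consider a character that involves $x$ entries of $U$. The operator $\mathsf T$ multiplies it by $(1-2\eta)^x$. At most $x$ of the operators $\mathsf D_i$ fix it, and the others annihilate it. Its squared coefficient is therefore counted with weight at most $xe^{-4\eta x}\le1/(4e\eta)$. ∎

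## 3 Private Algorithms for Hypergraph Queries

We begin with the upper bounds, which are simple. In this section $k$, $\alpha$ and $\epsilon$ are constants, and we make the usual idealization of exact sampling.

The *noisy histogram* adds Laplace noise of scale $2/\epsilon$ to the count of each element of $\mathcal J$. It is $(\epsilon,0)$-DP [DMNS06] and runs in polynomial time. Each answer is unbiased and has variance at most $8|\mathcal J|/(\epsilon n)^2$. Hence $n=O(N^{k/2})$ suffices.

To trade time for samples, we split the vertices into blocks. We then run the small-database mechanism of [BLR08] on each tuple of blocks.

> **Algorithm 1: Block release**
>
> **Input:** data set $D$, predicate $P$, parameters $\alpha$, $\epsilon$ and $\tau\in[0,1)$.
>
> 1. Partition $[N]$ into at most $L=\lceil N^\tau\rceil$ blocks of size at most $B=\lceil N^{1-\tau}\rceil$. The *type* of a hyperedge is the multiset of blocks containing its vertices. Let $R=\lceil2(kB+1)/\alpha^2\rceil$.
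> 2. For each type $\pi$ occurring in $\mathcal J$, let $C_\pi(S)$ be the sum of $P(|v_i\cap S|)$ over the records of type $\pi$.
> 3. A *candidate* for $\pi$ consists of a weight $w\in\{0,\dots,n\}$ and hyperedges $f_1,\dots,f_R$ of type $\pi$. It defines $\tilde C_\pi(S)=\frac wR\sum_{j}P(|f_j\cap S|)$. Its *loss* is $\max_S|\tilde C_\pi(S)-C_\pi(S)|$.
> 4. For each type, independently publish a candidate chosen with probability proportional to $\exp(-\epsilon\cdot\mathrm{loss}/4)$.
> 5. Answer a query $S$ by $\frac1n\sum_\pi\tilde C_\pi(S)$.

**Theorem 3.1 (Privacy Guarantee).** *Algorithm 1 is $(\epsilon,0)$-DP.*

*Proof.* Replacing a record affects at most two types, and it changes each loss by at most 1. For each affected type, Step 4 is an $(\epsilon/2,0)$-DP exponential mechanism [MT07]. ∎

**Theorem 3.2 (Accuracy of Algorithm 1).** *There is a constant $C=C(k,\alpha,\epsilon)$ such that Algorithm 1 has expected $L_\infty$ error at most $\alpha$ whenever $n\ge CN^{1+\tau(k-1)}\log N$. It runs in time $\mathrm{poly}(n)\exp(O(N^{1-\tau}\log N))$.*

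*Proof.* Fix a type $\pi$ with $n_\pi$ records. Only $kB$ vertices are relevant to it, so there are at most $2^{kB}$ distinct queries.

If $n_\pi=0$, a candidate with $w=0$ has loss zero. Otherwise take $w=n_\pi$ and sample $f_1,\dots,f_R$ from the records of this type. By Hoeffding's inequality, the loss exceeds $\alpha n_\pi/2$ with probability at most $2^{kB+1}e^{-R\alpha^2/2}<1$. So some candidate has loss at most $\alpha n_\pi/2$.

There are at most $(n+1)N^{kR}$ candidates. By the utility bound for the exponential mechanism [MT07], the expected loss of the chosen candidate is at most
$$\frac{\alpha n_\pi}2+\frac4\epsilon\big(\ln(n+1)+kR\ln N+1\big).$$
Sum over the at most $L^k$ types and divide by $n$. Since $L^kR=O(N^{1+\tau(k-1)})$, the result is at most $\alpha$ when $C$ is large. Enumerating the candidates and queries of each type gives the stated running time. ∎

## 4 From Private Release to Sparse LPN

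For $1\le r\le k$, let $P_{\rm even}$ be the mean of $P(|x|)$ over the strings $x\in\{0,1\}^r$ of even weight $|x|$. Define $P_{\rm odd}$ similarly. The *gap of order $r$* is
$$g_r(P)=|P_{\rm even}-P_{\rm odd}|=2^{1-r}\Big|\sum_{j=0}^r(-1)^j\binom rjP(j)\Big| .$$

The following reduction is our main technical result. It uses no hardness assumption.

**Theorem 4.1 (Sample-preserving reduction).** *Let $h,b\ge1$ with $r=h+b\le k$. Let $M\ge\max(h,2)$ satisfy $2(b+1)M+k\le N$, and put $t=b\lfloor\log M\rfloor$. Let $\eta\in(0,1/4]$, and suppose that*
$$\Delta\triangleq g_r(P)(1-2\eta)^{2t}-2\alpha>0 .$$
*Suppose there is an $(\epsilon,\delta)$-DP, $\alpha$-accurate release algorithm for $P$ with sample size $n$ and running time $T$, where*
$$n\big(e^\epsilon2^{-t/2}+\delta\big)\le\Delta/8. \tag{3}$$
*Then $\mathsf{LPN}(M,h,\eta,m)$ can be solved in time $T\cdot\mathrm{poly}(n,N,1/\eta,1/\Delta)$ with*
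$$m=O\!\left(\frac{n\,t^2}{\eta^2\Delta^4}\right).$$

In the proof we write $g=g_r(P)$ and assume $P_{\rm even}-P_{\rm odd}=g$. The other sign reduces to this one by replacing $P$ with $1-P$ and each answer $a$ with $1-a$.

### 4.1 Encoding Equations as Hyperedges

Let $\ell=\lfloor\log M\rfloor$. Split each $u\in\mathbb F_2^t$ into pieces $u^{(1)},\dots,u^{(b)}\in\mathbb F_2^\ell$. Our set of *variables* is
$$X=[M]\ \sqcup\ \big([b]\times\mathbb F_2^\ell\big).$$
We use the vertices $X\times\mathbb F_2$ together with $k-r$ padding vertices. These fit inside $[N]$.

Let $a\in\mathbb F_2^M$ have weight $h$, let $u\in\mathbb F_2^t$, and let $y\in\mathbb F_2$. We call $u$ the *label*. The random hyperedge $\mathsf{Edge}(a,u,y)$ is formed as follows.

1. Take the $h$ variables in the support of $a$ and the $b$ variables $(1,u^{(1)}),\dots,(b,u^{(b)})$.
2. Choose bits $\beta_x$ for these $r$ variables, uniformly subject to $\sum_x\beta_x=y$.
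3. Output the $r$ vertices $(x,\beta_x)$ and the padding vertices.

A pair $\sigma\in\mathbb F_2^M$, $c\in\mathbb F_2^t$ assigns a bit to every variable. We set $\lambda(x)=\sigma_x$ for $x\in[M]$, and $\lambda(i,u')=\langle c^{(i)},u'\rangle$ for $(i,u')\in[b]\times\mathbb F_2^\ell$. The corresponding query set is
$$S_{\sigma,c}=\{(x,\beta)\in X\times\mathbb F_2:\ \beta\ne\lambda(x)\}.$$

**Lemma 4.2.** *For $v=\mathsf{Edge}(a,u,y)$,*
$$\mathbb E\,P(|v\cap S_{\sigma,c}|)=P_{\rm odd}+g\cdot\mathbf 1\big(\langle a,\sigma\rangle+\langle c,u\rangle=y\big).$$

*Proof.* The size of the intersection is the weight of the string $(\beta_x+\lambda(x))_x$. This string is uniform among the $r$-bit strings of parity $y+\langle a,\sigma\rangle+\langle c,u\rangle$. ∎

### 4.2 The Distinguisher

Fix a matrix $\mathbf A\in\mathbb F_2^{n\times M}$ whose rows $a_1,\dots,a_n$ have weight $h$. We first distinguish $t$ independent planted vectors from $t$ independent uniform vectors.

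Algorithm 2 measures how strongly one record with a fresh label affects the answer to one query. Algorithm 3 averages these measurements.

> **Algorithm 2: $\mathsf{Trial}(K,U)$**
>
> **Input:** $K=(c,\sigma,z)\in\mathbb F_2^t\times\mathbb F_2^M\times\mathbb F_2^n$ and $U\in\mathbb F_2^{n\times t}$.
>
> 1. Choose $j\in[n]$ and $p\in[0,1]$ uniformly. Independently draw $w_i\sim\mathsf{Ber}(p)$ for $i\ne j$, and a uniform bit $w_j$.
> 2. Draw $\Xi\sim\mathsf{Ber}(\eta)^{n\times t}$. Form $U'$ from $U+\Xi$ by replacing row $j$ with a fresh uniform vector. Denote the rows of $U'$ by $u'_i$.
> 3. For every $i$, set $y_i=\langle c,u'_i\rangle+z_i+w_i$ and $v_i=\mathsf{Edge}(a_i,u'_i,y_i)$.
> 4. Compute $Z=\mathsf{Rel}(v_1,\dots,v_n)$.
> 5. Return $2n(-1)^{w_j}\,\mathsf{Est}(Z,S_{\sigma,c})$.

> **Algorithm 3: $\mathsf{Test}(V_1,\dots,V_t)$**
>
> **Input:** $V_1,\dots,V_t\in\mathbb F_2^n$.
>
> 1. Choose $c\in\mathbb F_2^t$ uniformly. For each $l\in[t]$, draw a uniform $s_l\in\mathbb F_2^M$ and independent $e_l,\xi_l\sim\mathsf{Ber}(\eta)^n$. Set $x_l=\mathbf As_l+e_l+\xi_l$.
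> 2. Set $\sigma=\sum_ls_l$, $z=\sum_lx_l$ and $K=(c,\sigma,z)$. Let $U$ be the matrix with columns $x_l+V_l$.
> 3. Let $\hat\Phi$ be the average of $\lceil(16n/\Delta)^2\rceil$ independent runs of $\mathsf{Trial}(K,U)$.
> 4. Accept with probability $\min(1,\eta\Delta|\hat\Phi|)$.

Let $\Phi=\Phi(K,U)$ denote the expected output of $\mathsf{Trial}(K,U)$ for fixed $K$ and $U$.

We outline the argument before giving the proof. Suppose the vectors $V_l$ are uniform. Then all labels are uniform, so a record with a fresh label is distributed like any other record. The mean of $\Phi$ is then the total influence of the records, which accuracy forces to be large.

Suppose instead that the vectors $V_l$ are planted. Then the data set is independent of $c$, so one summary must serve $2^t$ queries. Any contribution to $\Phi$ shows up as a Fourier coefficient of its answers, located at the fresh label. A large coefficient would reveal that label and violate privacy.

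The noise $\Xi$ has a separate role. It prevents the mean of $\Phi$ in the uniform case from being carried by a rare event.

### 4.3 Analysis

We start with a property of Shapley values, in their integral form [Owe72]. Write $w^{j\to\beta}$ for $w$ with its $j$-th bit set to $\beta$.

**Lemma 4.3.** *For $f:\{0,1\}^n\to[0,1]$, define*
$$G_j=\int_0^1\mathbb E_{w\sim\mathsf{Ber}(p)^n}\big[f(w^{j\to0})-f(w^{j\to1})\big]\,dp .$$
*Then $\sum_jG_j=f(\mathbf 0)-f(\mathbf 1)$ and $\sum_jG_j^2\le\pi^2/4$.*

*Proof.* Let $d_j(p)$ be the integrand. The derivative of $\mathbb E_{w\sim\mathsf{Ber}(p)^n}[f(w)]$ with respect to $p$ is $-\sum_jd_j(p)$. Integrating proves the first claim.

For $p\in(0,1)$, the functions $(w_j-p)/\sqrt{p(1-p)}$ are orthonormal and have mean zero. The coefficient of $f$ on the $j$-th of them is $-\sqrt{p(1-p)}\,d_j(p)$. Bessel's inequality gives
$$p(1-p)\sum_jd_j(p)^2\le\mathrm{Var}(f)\le\tfrac14 .$$
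By the triangle inequality,
$$\Big(\sum_jG_j^2\Big)^{1/2}\le\int_0^1\frac{dp}{2\sqrt{p(1-p)}}=\frac\pi2 . \qquad ∎$$

**Lemma 4.4 (Uniform inputs).** *If $V_1,\dots,V_t$ are independent and uniform, then $\mathbb E[\Phi]\ge\Delta$ and $\mathbb E[\Phi^2]\le1/\eta$.*

*Proof.* In this case $U$ is uniform and independent of $K$. Fix $K=(c,\sigma,z)$. For a matrix $U$ with rows $u_i$ and a vector $w\in\{0,1\}^n$, consider the random data set
$$v_i=\mathsf{Edge}\big(a_i,\ u_i,\ \langle c,u_i\rangle+z_i+w_i\big),\qquad i\in[n].$$
Let $f(U,w)$ be the expected answer to the query $S_{\sigma,c}$ on this data set. Let $G_j(U)$ be the numbers that Lemma 4.3 associates with $f(U,\cdot)$. Averaging Algorithm 2 over its randomness gives
$$\Phi(K,\cdot)=\sum_{j=1}^n\mathsf E_j\mathsf TG_j. \tag{4}$$

*The mean.* Let $\nu$ be the fraction of ones in $\mathbf A\sigma+z$. By Lemma 4.2, the expected true value of the query is $P_{\rm odd}+g(1-\nu)$ when $w=\mathbf 0$. It is $P_{\rm odd}+g\nu$ when $w=\mathbf 1$. Accuracy therefore gives, for every $U$,
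$$\sum_jG_j(U)=f(U,\mathbf 0)-f(U,\mathbf 1)\ge g(1-2\nu)-2\alpha .$$
The operators $\mathsf E_j$ and $\mathsf T$ preserve means, so $\mathbb E_U[\Phi]\ge g(1-2\nu)-2\alpha$.

Each coordinate of $\mathbf A\sigma+z=\sum_l(e_l+\xi_l)$ is a sum of $2t$ independent $\mathsf{Ber}(\eta)$ bits. Hence $\mathbb E_K[1-2\nu]=(1-2\eta)^{2t}$, and $\mathbb E[\Phi]\ge\Delta$.

*The second moment.* Keep $K$ fixed and put $H_j=\mathsf TG_j$. By (4),
$$\Phi=\mathsf T\Big(\sum_jG_j\Big)-\sum_j\mathsf D_jH_j .$$
The first term has absolute value at most 1. For the second term, we use that the $\mathsf D_i$ are self-adjoint and commute:
$$\Big\|\sum_j\mathsf D_jH_j\Big\|^2=\sum_{i,j}\langle\mathsf D_iH_i,\mathsf D_jH_j\rangle=\sum_{i,j}\langle\mathsf D_jH_i,\mathsf D_iH_j\rangle\le\sum_{i,j}\|\mathsf D_iH_j\|^2 .$$
The last step is Cauchy–Schwarz. By Fact 2.4 and Lemma 4.3, the right side is at most
$$\frac1{4e\eta}\sum_j\|G_j\|^2\le\frac{\pi^2}{16e\eta}\le\frac1{4\eta}.$$
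Thus $\|\Phi\|\le1+1/(2\sqrt\eta)\le1/\sqrt\eta$ for every $K$, since $\eta\le1/4$. ∎

**Lemma 4.5 (Planted inputs).** *If $V_1,\dots,V_t$ are independent and planted, then*
$$\mathbb E|\Phi|\le2n\big(e^\epsilon2^{-t/2}+\delta\big).$$

*Proof.* Consider Steps 1–2 of Algorithm 3 followed by a single trial. Let $\omega=\mathrm{sign}\,\Phi(K,U)$. The randomness of the trial is independent of $(K,U)$, so
$$\mathbb E|\Phi|=2n\;\mathbb E\big[\omega\,(-1)^{w_j}\,\mathsf{Est}(Z,S_{\sigma,c})\big]. \tag{5}$$

*The data set is independent of $c$.* Write $V_l=\mathbf As'_l+e'_l$, and let $\xi'_l$ be column $l$ of $\Xi$. The $2t$ triples $(s_l,e_l,\xi_l)$ and $(s'_l,e'_l,\xi'_l)$ are i.i.d. and independent of $c$. Rename them by setting
$$(s_{l,c_l},e_{l,c_l},\xi_{l,c_l})=(s_l,e_l,\xi_l),\qquad(s_{l,1-c_l},e_{l,1-c_l},\xi_{l,1-c_l})=(s'_l,e'_l,\xi'_l).$$
For each $c$, this only permutes i.i.d. variables. The renamed collection $\Omega$ is therefore independent of $c$. Note that $K$, $U$ and $\omega$ are functions of $(\Omega,c)$.

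Put $x_{l,\beta}=\mathbf As_{l,\beta}+e_{l,\beta}+\xi_{l,\beta}$. Column $l$ of $U+\Xi$ equals $x_{l,0}+x_{l,1}$, and $z=\sum_lx_{l,c_l}$. For either value of $c_l$,
$$c_l\,(x_{l,0}+x_{l,1})+x_{l,c_l}=x_{l,0}.$$
Hence, for every $i\ne j$,
$$u'_i=\big(x_{l,0}(i)+x_{l,1}(i)\big)_{l\in[t]},\qquad y_i=w_i+\sum_lx_{l,0}(i).$$
Neither expression involves $c$.

Now condition on $\Omega$, $j$, $(w_i)_{i\ne j}$, and the hyperedges $(v_i)_{i\ne j}$. Under this conditioning, $c$ is still uniform. For every $c$, the pair $(u'_j,w_j)$ is uniform, and hence so is the pair $(u,y)\triangleq(u'_j,y_j)$. It follows that $(u,y,v_j,Z)$ is independent of $c$.

*Applying privacy.* For a summary $Z$, define a function on $\mathbb F_2^t$ by
$$\varphi_Z(c)=\omega\cdot(-1)^{z_j}\cdot\mathbb E_{\mathsf{Est}}\big[\mathsf{Est}(Z,S_{\sigma,c})\big]\in[-1,1].$$
Here $\omega$, $z$ and $\sigma$ are the values determined by $(\Omega,c)$. Since $w_j=y+\langle c,u\rangle+z_j$, the conditional version of the expectation on the right side of (5) equals
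$$\mathbb E\big[(-1)^y\hat\varphi_Z(u)\big]\le\mathbb E\,|\hat\varphi_Z(u)| .$$

Let $D^\circ$ be the data set obtained by replacing $v_j$ with a fixed outcome of $\mathsf{Edge}(a_j,0,0)$. Let $Z^\circ=\mathsf{Rel}(D^\circ)$. For each fixed $(u,y,v_j)$, apply (1) to the function $Z\mapsto|\hat\varphi_Z(u)|$, and then average. Since $Z^\circ$ is independent of $u$, inequality (2) gives
$$\mathbb E\,|\hat\varphi_Z(u)|\le e^\epsilon\,\mathbb E_{Z^\circ}\mathbb E_u|\hat\varphi_{Z^\circ}(u)|+\delta\le e^\epsilon2^{-t/2}+\delta .$$
Removing the conditioning and substituting into (5) proves the lemma. ∎

**Proof of Theorem 4.1:** We first bound the advantage of Algorithm 3. Let $B=1/(\eta\Delta)$. The test accepts with probability $\mathbb E[\min(|\hat\Phi|,B)]/B$. Each trial lies in $[-2n,2n]$, so $\mathbb E|\hat\Phi-\Phi|\le\Delta/8$.

For all $x\ge0$, we have $\min(x,B)\ge x-x^2/(4B)$. On uniform inputs, Lemma 4.4 therefore gives
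$$\mathbb E[\min(|\hat\Phi|,B)]\ge\Delta-\frac\Delta4-\frac\Delta8=\frac{5\Delta}8 .$$
On planted inputs, Lemma 4.5 and (3) give
$$\mathbb E[\min(|\hat\Phi|,B)]\le\frac\Delta4+\frac\Delta8=\frac{3\Delta}8 .$$
So, for every $\mathbf A$, the acceptance probability on uniform inputs exceeds that on planted inputs by at least $\eta\Delta^2/4$.

Next, suppose we are given a single challenge vector. Choose $l\in[t]$ uniformly and use the challenge as $V_l$. Generate planted vectors in the positions before $l$ and uniform vectors in the positions after it. By telescoping, the resulting test accepts a uniform challenge with probability larger by at least
$$\gamma=\frac{\eta\Delta^2}{4t}.$$

Finally, we amplify. Let $R=\lceil8/\gamma^2\rceil$ and $m=nR$. Split the given LPN instance into $R$ blocks of $n$ rows. In a block with matrix $\mathbf A'$, add $\mathbf A's'$ to the challenge, where $s'$ is fresh and uniform. The blocks are now independent instances, either all planted or all uniform.

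Run the single-vector test on these blocks, and on $R$ uniform instances that we generate ourselves. Declare "planted" if the first acceptance frequency is below the second by more than $\gamma/2$. The difference between the frequencies has variance at most $1/(2R)$. By Chebyshev's inequality, the error probability is at most $2/(R\gamma^2)\le1/4$ in each case. This solves the problem with the claimed number of samples and running time. ∎

## 5 Time versus Sample Size

Throughout this section, $P$, $k$, $\alpha>0$, $\epsilon>0$ and $\tau\in(0,1)$ are fixed, and $n\delta\to0$.

**Theorem 5.1 (Lower bound).** *Suppose Assumption 2.3 holds. Let $h\ge3$ and $b\ge1$ satisfy $h+b\le k$, and let $\alpha<g_{h+b}(P)/2$. Fix*
$$\theta<\min\{\,b/2,\ 1+\tau(h/2-1)\,\}.$$
*Then every $(\epsilon,\delta)$-DP, $\alpha$-accurate release algorithm for $P$ with running time $\exp(O(N^{1-\tau}))$ has $n>N^\theta$ for all large $N$.*

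*Proof.* Suppose that $n\le N^\theta$ for infinitely many $N$. Take $M=\lfloor(N-k)/(2b+2)\rfloor$ and $\eta=1/\log^2M$.

Since $t=O(\log M)$, the quantity $\Delta$ tends to $g_{h+b}(P)-2\alpha>0$. Also $n2^{-t/2}\le N^\theta(M/2)^{-b/2}\to0$, so (3) eventually holds.

Theorem 4.1 now solves sparse LPN in time $\exp(O(M^{1-\tau}))$ with $O(M^\theta\log^6M)$ samples. This contradicts Assumption 2.3 for any exponent strictly between $\theta$ and $1+\tau(h/2-1)$. ∎

The theorem also holds for algorithms that handle only *simple* hypergraphs. If the rows of $\mathbf A$ are distinct, then every data set used in Section 4 has distinct hyperedges. Since $\theta<h/2$, a block of $n$ rows contains a repetition with probability $o(1)$. Rejecting such blocks retains a $1-o(1)$ fraction of the guaranteed advantage.

We can now state the tradeoff for a general predicate.

**Theorem 5.2 (The tradeoff).** *Let $P$ have degree $r\ge6$, and let $\alpha<g_r(P)/2$. Let $\theta^*$ be the infimum of the exponents $\theta$ for which $(\epsilon,\delta)$-DP, $\alpha$-accurate release is possible with $n\le N^\theta$ in time $\exp(O(N^{1-\tau}))$. Under Assumption 2.3,*
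$$1+\tau\Big(\frac{\lfloor r/2\rfloor}2-1\Big)\ \le\ \theta^*\ \le\ \min\Big\{1+\tau(r-1),\ \frac r2\Big\}.$$
*In particular, $\theta^*=1+\Theta(\tau r)$, with absolute implied constants.*

*Proof.* The $r$-th finite difference of a polynomial of degree $r$ is nonzero, so $g_r(P)>0$.

For the lower bound, apply Theorem 5.1 with $b=\lfloor r/2\rfloor$ and $h=\lceil r/2\rceil$. Both terms in the minimum are at least $1+\tau(b/2-1)$.

For the upper bound, we first reduce to $k=r$. Replace each record $v$ by a uniformly random $r$-element subset $v'$. This acts on each record separately, so it preserves the privacy of any subsequent algorithm. For $i\le r$,
$$\mathbb E\binom{|v'\cap S|}i=\binom{|v\cap S|}i\binom ri\Big/\binom ki .$$
Expanding $P$ in the binomial basis gives a function $P':\{0,\dots,r\}\to\mathbb R$ with $\mathbb E[P'(|v'\cap S|)]=P(|v\cap S|)$. Rescaling $P'$ to $[0,1]$ changes the required accuracy by a constant factor. The subsampling adds expected error $O(n^{-1/2})$.

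The noisy histogram now gives $\theta^*\le r/2$. Theorems 3.1 and 3.2, applied with any $\tau'\in(\tau,1)$, give $\theta^*\le1+\tau'(r-1)$. Letting $\tau'$ decrease to $\tau$ completes the proof. ∎

### 5.1 Cuts and Marginals

**Corollary 5.3 (Cuts).** *Let $k\ge6$ and $\alpha<2^{1-k}$. Under Assumption 2.3, private $\alpha$-accurate release of the cuts of a $k$-uniform hypergraph obeys the lower bounds in Table 1. If $n=N^{1+o(1)}$, it is impossible in time $\exp(O(N^{1-\tau}))$ for every $\tau>0$.*

*Proof.* Let $r=2\lfloor k/2\rfloor$. For the cut predicate, the alternating sum defining $g_r$ equals $-2$ when $k$ is even and $-1$ when $k$ is odd. In both cases $g_r=2^{2-k}$.

Apply Theorem 5.1 with $h=b=\lfloor k/2\rfloor$. The resulting exponent $1+\tau(h/2-1)$ exceeds 1 for every $\tau>0$. It tends to $h/2$ as $\tau\to1$, which gives the bound for polynomial time. ∎

**Corollary 5.4 (Marginals).** *Let $h\ge3$ and $\alpha<4^{-h}$. Under Assumption 2.3, private $\alpha$-accurate release of all marginals over $\{0,1\}^N$ in time $\exp(O(N^{1-\tau}))$ requires*
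$$n\ge N^{1+\tau(h/2-1)-o(1)} .$$
*Consequently, polynomial sample size and error $o(1)$ are impossible in this time for every $\tau>0$.*

*Proof.* Restrict to records with exactly $k=2h$ ones and to the predicate $P(j)=\mathbf 1(j=0)$. Here $g_k(P)=2^{1-2h}$, so Theorem 5.1 applies with $b=h$. An algorithm with error $o(1)$ meets the accuracy condition for every fixed $h$. ∎

The small errors in these corollaries come from the small gaps of the two predicates. For $P(j)=j\bmod2$, the gap is 1, and Theorem 5.2 holds for every $\alpha<1/2$.

### 5.2 On Tightness of the Bounds

Our lower bounds are conditional, and they do not determine the constant in the exponent. For even $k\ge6$, the polynomial-time exponent for cuts lies between $k/4$ and $k/2$. The loss comes from the labels. Lemma 4.5 needs about $n^2$ possible labels, and storing one takes half of the vertices of a hyperedge. For the same reason, we obtain no superlinear bound for $k=4$ or $k=5$.

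The hard queries involve a constant fraction of the vertices. Our results therefore leave open the complexity of releasing marginals of constant width, studied in [DNT15].
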